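\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Final Size Theorem for Heterogeneous SIR Epidemics
on the Configuration Model with a Macroscopic Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amini and Minca determined the final outcome of a multi-type SIR epidemic with
constant infectious period on the configuration model. They assume that the
initial population statistics and mean degrees converge, and that the initial
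infectives own a positive limiting fraction of the half-edges. We give a short,
self-contained proof of their theorem, valid for every class of susceptibles
whose size tends to infinity. The proof searches backwards from one or two
individuals and estimates the change of one bounded random variable over one
step. It uses no fluid limit, no local limit and no branching process theory.
It also gives an explicit error bound for finite networks, and does not need
the maximum degree assumption of the original statement.
\end{abstract}

\section{Introduction}

A person deciding how much social contact to keep during an epidemic needs to
know her chance of being infected before it ends. That chance depends on her
own contacts and precautions, and also on those of everyone else. Amini and
Minca~\cite{AM} showed that, on a large random network with given degrees, the
influence of everyone else is captured by a single number $x_*$, the
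\emph{network immunity}, which solves an explicit equation $x=f(x)$. This
result \cite[Theorem~2.1]{AM} is the basis of their social distancing game. It
assumes convergent initial data and a macroscopic seed, meaning that the
initial infectives own a positive limiting fraction of the half-edges.

Our main contribution is a short proof of this theorem. To decide whether a
given individual escapes, we search backwards through those who could infect
her, and stop on meeting an initial infective. Let $Z$ count the half-edges
still to be inspected, with $Z=\infty$ once an infective is met. Then $x_*^Z$
has the desired limit as its initial mean, and it ends as the indicator of
escape. The equation $x_*=f(x_*)$ says that its mean hardly changes in one
step, and the macroscopic seed gives the number of steps a geometric tail. The
same search started from two individuals gives the variance.

As a by-product, for a macroscopic seed and under the monotonicity assumptions
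of~\cite{AM}, we recover the uniqueness of their asymptotic equilibrium, and
its existence when the loss distributions are continuous.

\paragraph{Related literature.}
Final size theorems on the configuration model are usually proved in one of two
ways. The first follows the whole epidemic forwards. In~\cite{AM} the epidemic
is recast as a threshold model. A Markov chain with many coordinates is
truncated and approximated by Wormald's method~\cite{Wor}, the differential
equations are solved, and the stopping time is located. The death process
method of Janson and Luczak~\cite{JL} is lighter. It was developed for the
homogeneous Markovian SIR model by Janson, Luczak and Windridge~\cite{JLW}; for
threshold models see~\cite{Lel,ACS}. It still needs laws of large numbers that
are uniform in time, followed by an analysis of the stopping time.

The second way, which is closer to ours, is local. The set explored by our
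search is the \emph{susceptibility set}. Ball, Sirl and Trapman~\cite{BST}
approximate it on networks by a branching process, and Ball~\cite{Ball} relates
it to moments of the final size; see also~\cite{BR}. Epidemics with a positive
density of randomly placed seeds are treated through local convergence
in~\cite{ABHS,CR,MHZ}. The observation that such seeds make infection a local
event is central to~\cite{ABHS,MHZ}. A proof along these lines must establish
convergence of neighborhoods to a random tree, pass the epidemic to the limit,
and solve the problem on the tree.

Our proof borrows the backward viewpoint and the use of the seed from this
second line of work. The function $x^Z$ is also classical: it is de Moivre's
martingale for gambler's ruin, and the extinction martingale of a
Galton--Watson process \cite[Chapter~12]{GS}. The simplification comes from
applying it directly to the search in the finite graph, where one inequality
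replaces all three steps above. The methods cited give more in other respects,
such as the time course of the epidemic or general thresholds, which we do not
address.

\paragraph{Outline.}
Section~\ref{sec:models} describes the model and states the theorem.
Section~\ref{sec:eq} records the consequence for the game. In
Section~\ref{sec:proofs} we reduce the theorem to an inequality for finite
networks, which is proved in Section~\ref{sec:search}.

\section{Model and final outcome of the outbreak}\label{sec:models}

We work in the setting of~\cite{AM} and keep most of its notation.

\subsection{The heterogeneous SIR epidemic}

Each individual $i\in[n]=\{1,\dots,n\}$ has a degree $d_i$, a type $t_i$ in a
countable set $\cT$, and a strategy $s_i\in\cS=\{0,\dots,K\}$. Initially she is
susceptible, infective or removed. These data are deterministic and may depend
on $n$. Individual $i$ owns $d_i$ half-edges, and the contact network is a
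pairing of all the half-edges into edges.

An infective is removed after one unit of time. Until then, along each edge
leading to a susceptible $i$, she makes contacts at the points of an
independent Poisson process of rate $\beta_i=\beta_{t_i}^{(s_i)}$. A contact
makes $i$ infective at once. The rates $\beta_t^{(s)}\in[0,\infty)$ do not
depend on $n$. We write $S(0)$ and $S(\infty)$ for the initial and final sets
of susceptibles.

Attach to each half-edge of $i\in S(0)$ the Poisson process on $[0,1]$ that the
individual at the other end will use if she is ever infective, with time
measured from her infection. Call the half-edge \emph{open} if this process has
a point. Thus it is open with probability $1-e^{-\beta_i}$, independently of
the other half-edges and of the pairing. Half-edges of individuals outside
$S(0)$ are never open. Write $i\to i'$ if an open half-edge of $i$ is paired
with a half-edge of $i'$. Then, for $i\in S(0)$,
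\begin{equation}\label{eq:path}
i\notin S(\infty)\iff
\text{a directed path leads from $i$ to an initial infective.}
\end{equation}
Indeed, tracing who infected whom produces such a path. Conversely, if
$i\to i'$ and $i'$ is ever infective, then $i$ has been infected by the time
$i'$ is removed.

\subsection{Random networks with given degrees}

Suppose that $m=\sum_i d_i$ is even and choose the pairing uniformly at random.
This is the configuration model. Let $n_S,n_I,n_R$ be the initial numbers of
susceptible, infective and removed individuals, and let $m_S,m_I,m_R$ be the
numbers of half-edges they own. The \emph{class} $(s,t,d)$ consists of the
initial susceptibles with strategy $s$, type $t$ and degree $d$. Its size is
$n^{(s)}_{S,t,d}$, and its intersection with $S(\infty)$ is
$S^{(s)}_{t,d}(\infty)$. As $n\to\infty$, we assume the following.

\begin{itemize}
\item[$(C_1)$] $(n_S,n_I,n_R)/n\to(\alpha_S,\alpha_I,\alpha_R)$, with
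$\alpha_S>0$.
\item[$(C_2)$] $n^{(s)}_{S,t,d}/n_S\to\mu^{(s)}_{t,d}$ for a probability
distribution $(\mu^{(s)}_{t,d})$, and
\[
m_S/n_S\to\mu_S:=\sum_{s,t,d}d\,\mu^{(s)}_{t,d}\in(0,\infty).
\]
\item[$(C_3)$] $m/n\to\lambda\in(0,\infty)$ and
$(m_S,m_I,m_R)/n\to(\lambda_S,\lambda_I,\lambda_R)$.
\end{itemize}
In particular $\lambda=\alpha_S\mu_S+\lambda_I+\lambda_R$. For $x\in[0,1]$ put
\[
y_t^{(s)}(x)=x+(1-x)e^{-\beta_t^{(s)}},\qquad
f(x)=\frac{\lambda_R}{\lambda}
+\frac{\alpha_S}{\lambda}\sum_{s,t}\sum_{d\ge1}
d\,\mu^{(s)}_{t,d}\,y_t^{(s)}(x)^{d-1}.
\]

\begin{theorem}[{Amini and Minca \cite[Theorem~2.1]{AM}}]\label{thm:main}
Assume $(C_1)$--$(C_3)$ and $\lambda_I>0$. Then $f$ has exactly one fixed point
$x_*$ in $[0,1]$, and $0<x_*<1$. For every class with
$n^{(s)}_{S,t,d}\to\infty$, in particular whenever $\mu^{(s)}_{t,d}>0$,
\begin{equation}\label{eq:limit}
\frac{|S^{(s)}_{t,d}(\infty)|}{n^{(s)}_{S,t,d}}
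\stackrel{p}{\longrightarrow}
\Bigl(x_*+(1-x_*)e^{-\beta_t^{(s)}}\Bigr)^{d}.
\end{equation}
\end{theorem}

The statement in~\cite{AM} also assumes $(C_4)$: $\max_i d_i=o(n)$. We do not
need it. The requirement that the class grows is implicit there, and it loses
nothing. If $d=0$ or $\beta_t^{(s)}=0$, both sides of~\eqref{eq:limit} equal
$1$ for any nonempty class. Otherwise the right side is some $\theta\in(0,1)$.
If the class then has a fixed size $k\ge1$ along a subsequence, the proof below
shows that the left side equals $1$ with probability tending to $\theta^k$, so
\eqref{eq:limit} is false.

\section{Equilibrium of the social distancing game}\label{sec:eq}

This section is not used in the proof of Theorem~\ref{thm:main}. In the game
of~\cite{AM}, the rate $\beta_t^{(s)}$ and the payoff $\pi^{(s)}_{t,d}$ are
strictly increasing in $s$. When the network immunity is $z$, an infected
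individual of type $t$ suffers her private loss with probability $\kappa_t(z)$.
These losses have distribution function $F_t$. For $d\ge1$ and $0\le s<K$,
level $s$ is preferred to level $s+1$ when the loss exceeds
\[
\ell^{(s)}_{t,d}(z)=
\frac{\pi^{(s+1)}_{t,d}-\pi^{(s)}_{t,d}}
{\kappa_t(z)\bigl(y_t^{(s)}(z)^d-y_t^{(s+1)}(z)^d\bigr)}\in(0,\infty].
\]
We use the assumptions of~\cite{AM} in the following weak form.
\begin{itemize}
\item[$(A_1)$] $\ell^{(s)}_{t,d}(z)$ is nonincreasing in $s$.
\item[$(A_2)$] $\ell^{(s)}_{t,d}:[0,1]\to(0,\infty]$ is continuous and
nondecreasing.
\end{itemize}
The fraction choosing a level above $s$ is
$G^{(s)}_{t,d}(z)=F_t(\ell^{(s)}_{t,d}(z))$, where $F_t(\infty)=1$. Set
$G^{(-1)}_{t,d}=1$ and $G^{(K)}_{t,d}=0$, so that the fraction choosing $s$ is
$\gamma^{(s)}_{t,d}=G^{(s-1)}_{t,d}-G^{(s)}_{t,d}$. Let
$\mu_{t,d}=\sum_s\mu^{(s)}_{t,d}$, and let $f^{\gamma(z)}$ be the function $f$
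with $\mu^{(s)}_{t,d}$ replaced by $\mu_{t,d}\gamma^{(s)}_{t,d}(z)$. A number
$z\in[0,1]$ is an \emph{asymptotic equilibrium} if it is the smallest fixed
point of $f^{\gamma(z)}$ in $[0,1]$.

\begin{corollary}[{compare \cite[Theorem~3.1]{AM}}]\label{cor:eq}
Assume $(C_1)$--$(C_3)$, $\lambda_I>0$ and $(A_1)$--$(A_2)$. There is at most
one asymptotic equilibrium. If every $F_t$ is continuous, there is exactly one.
\end{corollary}

The conditions that $\lambda_I>0$ and that the $F_t$ are continuous are not
listed in \cite[Theorem~3.1]{AM}. The proof there uses the first and treats
only uniqueness. We use the second only for existence.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Fix $n$ and $x\in(0,1)$, and write $y_i=x+(1-x)e^{-\beta_i}$. Give each
half-edge $g$ a weight in $[0,1]$ by
\[
w(g)=\begin{cases}
0&\text{if its owner is initially infective},\\
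1&\text{if its owner is initially removed},\\
y_i^{\,d_i-1}&\text{if its owner is } i\in S(0),
\end{cases}
\qquad\text{and let}\quad f_n(x)=\frac1m\sum_g w(g).
\]
Let $\delta=m_I/m$ and $\Delta=\max(\{1\}\cup\{d_i:i\in S(0)\})$. The following
inequality is proved in Section~\ref{sec:search}.

\begin{proposition}\label{prop:escape}
Suppose $m_I>0$. For every $x\in(0,1)$ and every nonempty $U\subseteq S(0)$,
\begin{equation}\label{eq:escape}
\Bigl|\PP\bigl(U\subseteq S(\infty)\bigr)-\prod_{i\in U}y_i^{\,d_i}\Bigr|
\le\frac{|f_n(x)-x|}{\delta}+\frac{|U|\,\Delta}{\delta^2m}.
\end{equation}
\end{proposition}

\emph{The fixed point.} The series defining $f$ converges uniformly on $[0,1]$,
and its terms are convex. So $f(x)-x$ is continuous and convex. It is positive
at $0$, since $\alpha_S\mu_S>0$, and equals $-\lambda_I/\lambda<0$ at $1$.
Hence it has a zero $x_*\in(0,1)$. By convexity it is negative to the right of
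any zero, so the zero is unique.

\medskip
\emph{The error term.} Take $x=x_*$, and let $\varepsilon_n$ be the right side
of~\eqref{eq:escape} for $|U|=2$. By $(C_1)$ and $(C_2)$, the nonnegative array
$d\,n^{(s)}_{S,t,d}/n$ converges termwise to $\alpha_S d\,\mu^{(s)}_{t,d}$, and
its sum converges to the sum of the limits. By Scheff\'e's lemma it converges
in $\ell^1$. Together with $(C_3)$, this gives $f_n(x_*)\to f(x_*)=x_*$. It
also gives $\Delta=o(n)$, since
$\Delta\le D+\sum_{s,t}\sum_{d>D}d\,n^{(s)}_{S,t,d}$ for every $D\ge1$
(compare \cite[Remark~2.3]{JLW}). As $\delta\to\lambda_I/\lambda>0$, we get
$\varepsilon_n\to0$.

\medskip
\emph{The second moment.} Let $V$ be the class $(s,t,d)$, let
$\theta=y_t^{(s)}(x_*)^d$, and let $\xi_i$ be the indicator of
$i\in S(\infty)$. For distinct $i,i'\in V$, Proposition~\ref{prop:escape} gives
$|\EE\xi_i-\theta|\le\varepsilon_n$ and
$|\EE[\xi_i\xi_{i'}]-\theta^2|\le\varepsilon_n$. Therefore
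$\EE[(\xi_i-\theta)(\xi_{i'}-\theta)]\le3\varepsilon_n$, and
\[
\EE\Bigl[\Bigl(\frac1{|V|}\sum_{i\in V}\xi_i-\theta\Bigr)^2\Bigr]
\le\frac1{|V|}+3\varepsilon_n\longrightarrow0 .
\]
This proves~\eqref{eq:limit}.\qed

\subsection{Proof of Corollary~\ref{cor:eq}}

The fixed point argument above applies to each $f^{\gamma(z)}$. So $z$ is an
equilibrium exactly when $f^{\gamma(z)}(z)=z$, and in that case
$f^{\gamma(z)}(x)<x$ for $x\in(z,1]$. As in~\cite{AM}, we sum by parts. The
numbers $a_s=y_t^{(s)}(x)^{d-1}$ are nonincreasing in $s$, and
\[
\sum_{s=0}^K\gamma^{(s)}_{t,d}(z)\,a_s
=a_0-\sum_{s=0}^{K-1}G^{(s)}_{t,d}(z)\,(a_s-a_{s+1}).
\]
Thus $f^{\gamma(z)}(x)$ is nonincreasing in $z$. Two equilibria $z<z'$ would
give $z'=f^{\gamma(z')}(z')\le f^{\gamma(z)}(z')<z'$, which is impossible. If
the $F_t$ are continuous, then $f^{\gamma(z)}(z)-z$ is continuous by dominated
convergence. It is positive at $0$ and negative at $1$, so it has a zero.\qed

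\section{Backward search on the configuration model}\label{sec:search}

It remains to prove Proposition~\ref{prop:escape}. Here $n$, $x$ and $U$ are
fixed.

\subsection{The search and its transitions}

To \emph{visit} an individual of $S(0)$ is to reveal which of her half-edges
are open. A half-edge is \emph{unpaired} until its partner is revealed. An
unpaired half-edge is \emph{active} if its owner has been visited and it is
open, and \emph{fresh} if its owner has not been visited.

Begin by visiting all of $U$. While there is an active half-edge, take the
first one in some fixed order and reveal its partner $g$. This is one step, and
it is completed as follows.
\begin{itemize}
\item If $g$ belongs to an initial infective, stop the search.
\item If $g$ belongs to an unvisited member of $S(0)$, visit her.
\item Otherwise do nothing more.
\end{itemize}
Let $\tau\le m/2$ be the number of steps, and let $\cF_j$ be the information
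revealed by the end of step $j$. Let $Z_j$ be the number of active half-edges
at that time, except that $Z_\tau=\infty$ if an infective was found. Put
$x^\infty=0$, and $Z_j=Z_\tau$ for $j>\tau$.

Given $\cF_j$, the rest of the pairing is uniform, and the states of the fresh
half-edges are independent of it and keep their original law. In particular,
on $\{\tau>j\}$,
\begin{equation}\label{eq:fresh}
\text{each fresh half-edge is the next partner with probability }
\frac1{m-2j-1}\ge\frac1m .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:escape}}

\emph{The two ends.} Every visited individual is reachable from $U$ by a
directed path. So if the search finds an infective, some member of $U$ is
infected, by~\eqref{eq:path}. If instead it runs out of active half-edges,
every arrow from a visited individual ends at a visited or initially removed
one, and no member of $U$ is infected. Hence $x^{Z_\tau}$ is the indicator of
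$U\subseteq S(\infty)$. Since $\EE\,x^{\Bin(k,\,1-e^{-\beta_i})}=y_i^{\,k}$, we
obtain
\begin{equation}\label{eq:ends}
\EE\,x^{Z_0}=\prod_{i\in U}y_i^{\,d_i},\qquad
\EE\,x^{Z_\tau}=\PP\bigl(U\subseteq S(\infty)\bigr).
\end{equation}

\emph{One step.} Condition on $\cF_j$ with $\tau>j$, so that
$1\le Z_j<\infty$. Let $b$ be the number of half-edges that are not fresh. Each
step uses up at most $\Delta$ fresh half-edges, so $b\le(|U|+j)\Delta$.

If the next partner is a fresh half-edge $g$, then $Z_{j+1}$ is
\[
\infty,\qquad Z_j-1,\qquad\text{or}\qquad Z_j-1+\Bin(d_i-1,\,1-e^{-\beta_i}),
\]
according as the owner of $g$ is initially infective, initially removed, or
$i\in S(0)$. In all three cases the conditional mean of $x^{Z_{j+1}}$ is
$x^{Z_j-1}w(g)$.

By~\eqref{eq:fresh}, the law of the partner consists of mass $1/m$ on each
fresh half-edge, together with a remainder of total mass $b/m$. Since
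$0\le x^{Z_{j+1}}\le1$, it follows that
\[
\EE\bigl[x^{Z_{j+1}}\mid\cF_j\bigr]\in\Bigl[c,\;c+\frac bm\Bigr],
\qquad\text{where}\quad c=\frac1m\sum_{g\text{ fresh}}x^{Z_j-1}w(g).
\]
The number $x^{Z_j-1}f_n(x)$ is the same sum taken over all half-edges, so it
lies in the same interval. It also differs from $x^{Z_j}$ by at most
$|f_n(x)-x|$. Hence, on $\{\tau>j\}$,
\begin{equation}\label{eq:step}
\bigl|\EE\bigl[x^{Z_{j+1}}\mid\cF_j\bigr]-x^{Z_j}\bigr|
\le|f_n(x)-x|+\frac{(|U|+j)\Delta}{m}.
\end{equation}
On $\{\tau\le j\}$ the left side is zero.

\medskip
\emph{Summing.} While the search runs, all $m_I$ half-edges of the initial
infectives are fresh. By~\eqref{eq:fresh}, each step therefore ends the search
with conditional probability at least $\delta$, and so
$\PP(\tau>j)\le(1-\delta)^j$. Taking expectations in~\eqref{eq:step} and
summing over $j$ gives
\begin{align*}
\bigl|\EE\,x^{Z_\tau}-\EE\,x^{Z_0}\bigr|
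&\le\sum_{j\ge0}(1-\delta)^j
\Bigl(|f_n(x)-x|+\frac{(j+1)|U|\Delta}{m}\Bigr)\\
&=\frac{|f_n(x)-x|}{\delta}+\frac{|U|\,\Delta}{\delta^2m},
\end{align*}
where we used $|U|+j\le(j+1)|U|$. By~\eqref{eq:ends}, this
is~\eqref{eq:escape}.\qed

\section{Conclusion}

The fixed point equation for the network immunity is the condition that makes
$x^Z$ an approximate martingale along the backward search. With a macroscopic
seed the search is short, and the final size theorem follows from the one-step
estimate~\eqref{eq:step}.

The argument has two limits. When $\lambda_I=0$ the tail bound on the length of
the search is no longer uniform in $n$, and we do not treat that regime. When
several infected neighbors are needed to infect an individual, the
description~\eqref{eq:path} fails, so the general threshold theorem
of~\cite{AM} is bypassed here and not reproved.

\end{document}
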